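# Detection and Localization of Conditional Changes When the Covariate Is a Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a change in a nonparametric regression can be found when the covariate wanders. For a simple random walk on $\mathbb Z^d$ and a change of size at least $\delta$, consistent detection and localization are possible if and only if $d\le4$ and $\delta n^{(4-d)/8}\to\infty$. Recurrence is therefore unnecessary. We then solve the critical dimension four for every fixed $\delta$. The minimax detection risk converges to an explicit number strictly between zero and one. The optimal localization error is a random power of $n$, and we identify the law of the exponent. Linear-time procedures attain all of these limits.

## 1 Introduction

Nie and Nicolae [1] study paired observations $(x_t,y_t)$ in which the law of $y_t$ given $x_t$ may change at an unknown time. They compare Nadaraya–Watson estimates fitted on the two sides of each candidate time. Their theory takes the covariates to be independent and identically distributed. Their first application, however, uses the levels of two stock indices as covariates, and the usual model for such series is a random walk.

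This difference matters. A random walk keeps entering new territory, where a change in the regression function looks like a feature of the old function that has not yet been seen. Can the change still be found, and with how many covariates?

One might expect the answer to be two, since consistent estimation at a given point requires recurrence. But comparing the past with the future only requires that the two paths meet often, and this happens up to dimension four. Our contributions are: (i) a necessary and sufficient condition for consistency in every dimension; (ii) the exact limiting minimax risks for detection and localization in dimension four; and (iii) procedures that attain them.

## 2 Related Work

**Changes in conditional distributions.** The theory in [1] describes the scan statistic for independent covariates and gives no lower bounds. Huang et al. [2] allow covariate shift, with a fixed number of time points and a known or estimable law of time given the covariate. We know of no earlier minimax theory for this problem with random walk covariates, and of no nonparametric consistency result for transient ones.

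**Integrated regressors.** Breaks in linear cointegrating regressions are treated in [3]. Pointwise nonparametric estimation relies on recurrence [4]. The closest idea is in Wang and Phillips [5], where self-intersection local time governs a test of parametric form with a scalar regressor.

**Hidden paths.** In [6, 7] the task is to detect an unobserved path in a noisy field. Here the path is observed, and the field changes.

**Borrowed tools.** We use intersection estimates of Le Gall [8] and Lawler [9]; see also Chen [10]. The $\chi^2$ limit in dimension four, and its study as a process, are due to Le Gall. Quadratic tests and random-sign priors are standard [11], as is averaging a likelihood over change points [12]. Proposition 1 reduces to a ruin formula of Segerdahl [13].

## 3 Problem Statement

Let $(x_t)$ be a simple random walk on $\mathbb Z^d$ started at the origin. Let $\epsilon_t$ be independent $N(0,1)$ variables, independent of the walk. Fix $\rho\in(0,1/2)$ and put $T_n=[\rho n,(1-\rho)n]\cap\mathbb Z$. We observe $(x_t,y_t)_{t=1}^n$ and consider two questions.

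- (Detection) Test $H_0: y_t=f_0(x_t)+\epsilon_t$ for all $t$, against
$$H_A:\quad y_t=\begin{cases}f_0(x_t)+\epsilon_t,&t\le\tau,\\ f_1(x_t)+\epsilon_t,&t>\tau,\end{cases}\qquad \tau\in T_n,\quad \inf_z|g(z)|\ge\delta,$$
where $f_0,f_1:\mathbb Z^d\to\mathbb R$ are unknown and $g=f_0-f_1$.
- (Localization) Under $H_A$, estimate $\tau$.

This is Task II of [1] with a different design. There is no stationary law over which to average $g^2$, so we require the change to be present wherever the walk goes. The minimax risks are
$$R_n(\delta)=\inf_\psi\Big\{\sup_{H_0}\mathbb P(\psi=1)+\sup_{H_A}\mathbb P(\psi=0)\Big\},\qquad 
\mathcal E_n(\delta,k)=\inf_{\hat\tau}\sup_{H_A}\mathbb P(|\hat\tau-\tau|>k).$$

**Notations.** Let $a_z(t)$ and $b_z(t)$ count the visits to site $z$ in $[1,t]$ and $(t,n]$, and let $\ell_z$ be their sum. For visited sites put $w_z(t)=a_z(t)b_z(t)/\ell_z$. Time $t$ *splits* $z$ if $w_z(t)>0$, and $\mathcal X$ is the set of sites split by $\tau$. We write $\xi$ for a standard normal variable and $C$ for constants free of $n$.

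## 4 Methodology

Let $e_z(t)\in\mathbb R^n$ equal $b_z(t)/\ell_z$ at the visits to $z$ up to $t$, equal $-a_z(t)/\ell_z$ at the later visits, and vanish elsewhere. For $s\le t$, with $c$ visits to $z$ in $(s,t]$,
$$\langle e_z(s),e_z(t)\rangle=\frac{a_z(s)b_z(t)}{\ell_z},\qquad \|e_z(t)-e_z(s)\|^2=\frac{c(\ell_z-c)}{\ell_z}.\tag{1}$$
The contrast
$$U_z(t)=\langle e_z(t),y\rangle=g(z)\langle e_z(t),e_z(\tau)\rangle+\langle e_z(t),\epsilon\rangle$$
is $w_z(t)$ times the difference between the left and right averages at $z$. These averages are the estimates of [1] with bandwidth below the lattice spacing.

### 4.1 Solution in dimensions one to three

Define
$$Q_t=\sum_z\{U_z(t)^2-w_z(t)\},\qquad \kappa_n=n^{(4-d)/2}.$$
Estimate $\tau$ by a maximizer of $Q_t$. Reject $H_0$ when $\max_tQ_t>h_n\sqrt{\kappa_n}$, where $h_n\to\infty$ and $h_n=o(\delta^2\sqrt{\kappa_n})$.

### 4.2 Solution in dimension four

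Define
$$\Lambda_z(t)=e^{-\delta^2w_z(t)/2}\cosh(\delta U_z(t)),\qquad L_t=\prod_z\Lambda_z(t),\qquad \bar L=\frac1{|T_n|}\sum_{t\in T_n}L_t.$$
Reject when $\bar L\ge\log n$. Under $H_0$ each $L_t$ has mean one given the walk, so the size is at most $1/\log n$. Estimate $\tau$ by a median of the distribution $\pi(t)\propto L_t$ on $T_n$.

**Complexity.** Moving from $t$ to $t+1$ alters the term of one site. With a hash table, both procedures take $O(n)$ operations.

## 5 Theory

All proofs are in the Appendix.

**Theorem 5.1.** *For $d\ge1$ and any sequence $\delta_n>0$, the following are equivalent:*

*(a) $R_n(\delta_n)\to0$;*

*(b) $\mathcal E_n(\delta_n,\eta n)\to0$ for every $\eta>0$;*

*(c) $d\le4$ and $\delta_nn^{(4-d)/8}\to\infty$.*

*For $d\le3$, the procedures of Section 4.1 are consistent under (c). For $d\ne4$, the equivalence also holds when $f_0,f_1$ are restricted to the values $\pm\delta_n/2$.*

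**Remark 5.1.** The critical sizes are $n^{-3/8}$, $n^{-1/4}$ and $n^{-1/8}$ for one, two and three covariates. With three, a vanishing change can be located although each site is visited only finitely often. With five, no size of change suffices.

We now turn to $d=4$. Let $\gamma\approx0.807$ be the probability that the walk never returns to its start. Let $A,B$ be independent, with $\mathbb P(A=k)=\mathbb P(B=k)=\gamma(1-\gamma)^{k-1}$ for $k\ge1$. Set
$$K(\theta)=\mathbb E\log\cosh(\theta^2+\theta\xi)-\frac{\theta^2}2,\qquad 
\mathcal I=\frac{4\gamma^2}{\pi^2}\,\mathbb E\,K\Big(\delta\sqrt{\tfrac{AB}{A+B}}\Big).$$
Here $K(\theta)$ is the Kullback–Leibler divergence of $\frac12N(\theta,1)+\frac12N(-\theta,1)$ from $N(0,1)$. It is positive for $\theta>0$ and lies between $\theta^2/2-\log2$ and $\theta^2/2$.

Let $(v_i)$ be a Poisson process on $(0,1]$ with intensity $dv/(2v)$, and let $E_i$ be independent standard exponentials. Put
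$$J(v)=\sum_{v_i\le v}2v_iE_i,\qquad \Phi(v)=v-\mathcal IJ(v).$$
The process $J$ has independent increments, and $J(v)\sim v\chi_1^2$ because $\mathbb Ee^{-sJ(v)}=(1+2vs)^{-1/2}$.

**Proposition 1.** *Almost surely, $v\mapsto\Phi(v-)$ has a unique maximizer $V\in(0,1]$. The only atom of $V$ is at one, with mass*
$$p(\delta)=\frac1{\mathbb E\sqrt{1+\mathcal I\chi_2^2}}.$$

**Theorem 5.2.** *Let $d=4$ and fix $\delta>0$.*

*(1) (Detection) $R_n(\delta)\to p(\delta)$.*

*(2) (Localization) $\mathcal E_n(\delta,n^u)\to\mathbb P(V>u)$ for every $u\in(0,1)$.*

*The procedures of Section 4.2 attain these limits, the estimator for all $u$ at once. Moreover, $\liminf\mathcal E_n(\delta,\eta n)\ge p(\delta)/2$ for small $\eta>0$.*

**Remark 5.2.** About $n^v$ candidates lie at distance $n^v$ from $\tau$, and the data disfavor them by a factor $n^{-\mathcal IJ(v)}$. The exponent $V$ is the scale at which their total weight is largest. It stays random because intersections arrive in rare, large clusters. Since $V>0$, no fixed signal size permits an error of $n^{o(1)}$, let alone the classical $O_P(1)$.

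**Remark 5.3.** Given $A+B$, the variable $A$ is uniform, so $\mathbb E[AB/(A+B)]=(2+\gamma)/(6\gamma)$. Hence $\mathcal I\le0.077\delta^2$, and Jensen's inequality gives $p(10)>0.24$. Even a change of ten standard deviations at every site leaves a substantial limiting risk. The limit involves $\log n$ and should not be read as a finite-sample approximation.

## 6 Conclusion and Discussion

With a wandering covariate, change point inference is governed by intersections of past and future. The impossibility results extend to any model for conditional distributions that contains our Gaussian regressions. The positive results use a lattice walk and Gaussian noise of known variance. In dimension four, the exact limits concern unrestricted $f_0$, and the procedures use $\delta$. Continuous covariates, and localization rates finer than $o(n)$ for $d\le3$, are not treated here.

# Appendix

## A Facts about random walks

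Extend the walk to all integer times. Seen from any fixed time, its past and future are independent simple random walks $S,S'$ from the origin. Put
$$G_k(z)=\sum_{j=0}^k\mathbb P(S_j=z),\qquad G=G_\infty,\qquad Y(k,m)=\sum_{i=0}^k\sum_{j=0}^m\mathbb I(S_i=S'_j).$$
We use the local central limit theorem, the bound $\mathbb P(S_j=z)\le Cj^{-d/2}$, and, for $d=4$, the bound $G(z)\le C/(1+|z|^2)$. We also use four published results.

- **(F1)** For $d\le3$, $Y(k,k)/\kappa_k$ converges in law to a positive multiple of Brownian intersection local time [10, Ch. 5]. The limit is almost surely positive, by scaling and Blumenthal's law.
- **(F2)** For $d=4$, $N(r)=|S[0,r]\cap S'[0,r]|$ satisfies $N(r)/\log r\xrightarrow{d}(4\gamma^2/\pi^2)\chi_1^2$ [8, II; 10, Ch. 5].
- **(F3)** For $d=4$, $\mathbb P(S[r,2r]\cap S'[0,\infty)\ne\emptyset)\le C/\log r$ [9, Thm. 3.3.2].
- **(F4)** For $d\ge5$, $c_d=\mathbb P(S[0,\infty)\cap S'[1,\infty)=\emptyset)>0$ [9, Ch. 3].

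Limits under $H_A$ are proved along an arbitrary sequence of parameters $(\tau,f_0,f_1)$, so they hold uniformly.

## B Proof of Theorem 5.1 for $d\ne4$

### B.1 Two moment bounds

Let $d\le3$. Then $\|G_k\|_2^2=\sum_{i,j\le k}\mathbb P(S_{i+j}=0)\le C\kappa_k$. By ordering the visit times, the expected product of the visit counts of $S[0,k]$ at $z_1,\dots,z_q$ is at most
$$\sum_\sigma G_k(z_{\sigma(1)})\prod_{i=2}^qG_k(z_{\sigma(i)}-z_{\sigma(i-1)}),$$
where $\sigma$ ranges over permutations. This function has $\ell^2$ norm at most $q!\|G_k\|_2^q$. Cauchy–Schwarz gives
$$\mathbb EY(k,m)^q\le C_q(\kappa_k\kappa_m)^{q/2}.\tag{2}$$
With sites measured from $x_\tau$, the Markov property gives $\mathbb Ea_z(\tau)^2\le2G_n(0)G_n(z)$ and $\mathbb P(b_z(\tau)>0)\le G_{2n}(z)/G_n(0)$. The same holds with $a,b$ exchanged. By independence,
$$\mathbb E\sum_{z\in\mathcal X}\ell_z^2\le C\kappa_n.\tag{3}$$

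### B.2 Sufficiency for $d\le3$

Condition (c) says that $\delta^2\sqrt{\kappa_n}\to\infty$. Write $Q_t=\mu_t+2Z_t+Q_t^0$, where $Q^0_t$ is the statistic computed from $\epsilon$ alone and
$$\mu_t=\sum_zg(z)^2\langle e_z(t),e_z(\tau)\rangle^2,\qquad Z_t=\sum_zg(z)\langle e_z(t),e_z(\tau)\rangle\langle e_z(t),\epsilon\rangle.$$

**Noise.** Given the walk, $Q^0_t-Q^0_s$ is a centered Gaussian quadratic form. By (1) and $\|e_z\|^2\le\ell_z/4$, its variance is at most $2\sum_zc_z(\ell_z-c_z)$, where $c_z$ counts visits in $(s,t]$. The sum $\sum_zc_z(\ell_z-c_z)$ is bounded by the sum of two variables distributed as $Y(t-s,n)$. Gaussian hypercontractivity and (2) give
$$\mathbb E|Q_t^0-Q_s^0|^{16}\le C(\kappa_{t-s}\kappa_n)^4\le C\kappa_n^8\{(t-s)/n\}^2.$$
Since $Q_n^0=0$, dyadic chaining yields $\max_t|Q_t^0|=O_P(\sqrt{\kappa_n})$. In particular, the size of the test tends to zero.

**Signal.** By (1), $\mu_t$ decreases as $t$ moves away from $\tau$. For $t>\tau$, let $c_z$ now count visits in $(\tau,t]$. Then
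$$\mu_\tau-\mu_t\ge\delta^2\sum_z\Big(\frac{a_z(\tau)c_z}{\ell_z}\Big)^2\ge\delta^2\,\frac{(\sum_za_z(\tau)c_z)^2}{\sum_{\mathcal X}\ell_z^2}.$$
Fix $\eta<\rho/2$ and let $k=\lfloor\eta n\rfloor$. If $t-\tau>\eta n$, then $\sum_z a_z(\tau)c_z$ is at least $Y(k,k)$ minus a term of mean $G_k(0)=o(\kappa_n)$. The case $t<\tau$ is symmetric. By (F1) and (3), the gap $\Gamma=\min_{|t-\tau|>\eta n}(\mu_\tau-\mu_t)$ satisfies $\delta^2\kappa_n/\Gamma=O_P(1)$.

**Cross term.** By (3), $\ell_*=\max_{\mathcal X}\ell_z=O_P(\sqrt{\kappa_n})=o_P(\Gamma)$. For $\tau\le s\le t$, put $b=b_z(s)$ and $b'=b_z(t)$. Then
$$\|be_z(s)-b'e_z(t)\|^2\le2(b-b')^2b+2b'^2(b-b')\le2\ell_z(b^2-b'^2).$$
Multiplying by $g(z)^2a_z(\tau)^2/\ell_z^2$ and summing gives $\operatorname{Var}(Z_s-Z_t\mid x)\le2\ell_*(\mu_s-\mu_t)$. The same holds to the left of $\tau$. Sudakov–Fernique comparison with Brownian motion gives
$$\mathbb E\Big[\max_{t:\,\mu_\tau-\mu_t\le h}(Z_t-Z_\tau)\,\Big|\,x\Big]\le C\sqrt{\ell_*h}.$$
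Apply Markov's inequality with $h=2^j\Gamma$ and sum over $j\ge1$. Outside an event of conditional probability $C\sqrt{\ell_*/\Gamma}$, we get $2(Z_t-Z_\tau)\le(\mu_\tau-\mu_t)/2$ whenever $|t-\tau|>\eta n$.

Thus, with probability tending to one, $Q_\tau-Q_t\ge\Gamma/4$ for all such $t$. This proves (b). Taking $t=n$, where $Q_n=0$, proves (a).

### B.3 Necessity

Let the values $f_0(z)=\pm\delta/2$ have independent fair signs, and let $f_1=-f_0$. Write $P_0$ and $P_\tau$ for the resulting laws without and with a change. Given the walk, the response vectors at different sites are independent. Each has law $\frac12N(m,I)+\frac12N(-m,I)$ with $\|m\|^2=\delta^2\ell_z/4$. For $z\notin\mathcal X$, this law is the same under $P_0$ and $P_\tau$.

For two such mixtures with $\|m\|=\|m'\|=\theta$, the divergence equals
$$\mathbb E_{y\sim N(m,I)}\big[\log\cosh\langle m,y\rangle-\log\cosh\langle m',y\rangle\big]\le\frac{\theta^2+\theta^4}2-\mathbb E\log\cosh(\theta\xi)\le\frac34\theta^4.$$
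We used that $\log\cosh s$ is even, convex, and between $s^2/2-s^4/12$ and $s^2/2$.

For $d\le3$, (3) now gives $\mathrm{KL}(P_0\|P_\tau)\le C\delta^4\kappa_n$. If (c) fails, this is bounded along a subsequence. There, events of vanishing $P_\tau$-probability have vanishing $P_0$-probability, which rules out (a). It also rules out (b), since under $P_0$ the estimator would have to be close to both ends of $T_n$.

For $d\ge5$, the conditional laws under $P_0$ and $P_\tau$ agree when $\tau$ splits no site. By (F4), $R_n\ge c_d$. The event in (F4) can be approximated by events depending on finitely many steps. Hence, with probability at least $c_d^2-o(1)$, neither end of $T_n$ splits a site. The two corresponding conditional laws then agree, which rules out (b). ∎

## C Dimension four

### C.1 Proof of Proposition 1

The probability $\mathbb P(\Phi(v)>0)$ is positive and free of $v$. So the event that $\Phi(1/k)>0$ infinitely often has positive probability. It is a tail event, and hence $\sup\Phi>0$ almost surely. The maximum of $\Phi(v-)$ is therefore attained at a jump time or at one. Given the jump times, the difference between any two of these values has a density. So $V$ is unique, and it has no atom in $(0,1)$.

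Put $\theta=2\mathcal I$ and $X_s=1+e^s\{\Phi(1)-\Phi(e^{-s}-)\}$. Then $X_0=1$ and $dX=X\,ds$ between jumps. The jumps are downward, occur at rate $1/2$, and are exponential with mean $\theta$. We have $V=1$ exactly when $X$ never falls below one, and in that case $X_s\to\infty$.

Define $h(x)=\int_x^\infty y^{-1/2}e^{-y/\theta}dy$ for $x\ge1$, and $h(x)=h(1)+2e^{-1/\theta}$ for $x<1$. With $E$ a standard exponential, integration by parts gives
$$\tfrac12\{\mathbb Eh(x-\theta E)-h(x)\}=\sqrt x\,e^{-x/\theta}=-xh'(x),\qquad x\ge1.$$
Hence $h(X_s)$, stopped when $X$ falls below one, is a bounded martingale. It follows that $h(1)=(1-p)\{h(1)+2e^{-1/\theta}\}$, where $p=\mathbb P(V=1)$. Therefore
$$\frac1p=1+\frac12\int_0^\infty(1+y)^{-1/2}e^{-y/\theta}dy=\mathbb E\sqrt{1+\theta E}.\qquad∎$$

### C.2 Information at each scale

A *loop* is a pair $i<j$ with $x_i=x_j$. Its length is $j-i$, and it *covers* $t$ if $i\le t<j$. A pair at distance $l$ is a loop with probability at most $Cl^{-2}$.

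Put $W_v=\{i:|i-\tau|<n^v\}$ for $0<v\le1$, and $W_0=\emptyset$. Let $\mathcal X_v^{\rm in}$ consist of the sites of $\mathcal X$ whose observed visits all lie in $W_v$. Let $\mathcal X_v^{\rm out}$ consist of those with no observed visit in $W_v$. Define
$$K_z=K\big(\delta\sqrt{w_z(\tau)}\big)\le\tfrac{\delta^2}2\min\{a_z(\tau),b_z(\tau)\},\qquad H(v)=\sum_{z\in\mathcal X_v^{\rm in}}K_z.$$

**Lemma C.1.**

*(i) $H/\log n\to\mathcal IJ$ in finite-dimensional distributions.*

*(ii) The sum of $K_z$ over $\mathcal X\setminus(\mathcal X_v^{\rm in}\cup\mathcal X_v^{\rm out})$ is $O_P(1)$. For $v<v'$, $\mathcal X=\mathcal X_v^{\rm out}\cup\mathcal X_{v'}^{\rm in}$ with probability tending to one.*

*(iii) Fix $\eta>0$. The probability that a given time is covered by at most $\eta\log k$ loops of length at most $k$ stays bounded away from zero as $k\to\infty$.*

*Proof.* Measure sites from $x_\tau$. Let $A_z$ and $B_z$ count the visits in $(-\infty,\tau]$ and $(\tau,\infty)$. For a function with $0\le F(a,b)\le Cab$, put
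$$S_F(r)=\sum_{0<|z|^2\le r}F(A_z,B_z),\qquad \bar F=\mathbb EF(A,B).$$
Write $S_1$ for the case $F=\mathbb I(ab>0)$.

**Step 1: $S_F(r)=\bar FS_1(r)+o_P(\log r)$.** Let $D_z=F(A_z,B_z)-\bar F\,\mathbb I(A_zB_z>0)$. One walk hits both of two distinct sites $z,z'$ with probability
$$q(z,z')\le\{G(z)+G(z')\}G(z-z').$$
Watched on $\{z,z'\}$, the walk stays with some probability $\alpha$, switches with some probability $\beta$, and otherwise escapes. The last-exit decomposition gives $1-\alpha-\beta=1/\{G(0)+G(z-z')\}\ge\gamma/2$. Also $\beta\to0$ and $\alpha\to1-\gamma$ as $|z-z'|\to\infty$.

The runs at a site have independent geometric lengths with parameter $1-\alpha$. Each run is followed by another with probability $\beta/(1-\alpha)$. So, given that both sites are hit, the two visit counts have uniformly bounded moments. They converge to independent copies of $A$ as $|z-z'|\to\infty$.

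Applying this to both past and future gives $|\mathbb ED_zD_{z'}|\le q(z,z')^2\omega(|z-z'|)$, where $\omega$ is bounded and vanishes at infinity. The diagonal terms are at most $CG(z)^2$. Since $\sum_{|z|^2\le4r}G(z)^2=O(\log r)$, we obtain $\mathbb E(\sum_z D_z)^2=o(\log^2r)$.

**Step 2: from space to time.** Consider two kinds of loops covering $\tau$:

- those at sites with $|z|^2\le r$ that have an endpoint at distance at least $\rho r/2$ from $\tau$;
- those at sites with $|z|^2>r$ that have both endpoints within $r$ of $\tau$.

Their expected numbers are at most $(C/r)\sum_{|z|^2\le r}G(z)$ and $(C/r)\sum_zG_r(z)$, respectively. Both are $O(1)$.

Take $r=n^v$ and $F(a,b)=K(\delta\sqrt{ab/(a+b)})$, with $F(0,0)=0$. A nonzero site carrying neither kind of loop contributes equally to $H(v)$ and $S_F(r)$. At any other nonzero site, the contributions differ by at most $\delta^2/2$ times the number of these loops, because $F\le\delta^2\min(a,b)/2$. The origin contributes $O_P(1)$. The same comparison gives $N(r)=S_1(r)+O_P(1)$. By Step 1,
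$$H(v)=\bar FN(n^v)+o_P(\log n).\tag{4}$$
Similarly, the number of loops in (iii) is at most $S_F(k)+O_P(1)$ with $F(a,b)=ab$. Step 1 and (F2) prove (iii).

**Step 3: independent increments.** Fix $0<v<v'$. Put $r=\lfloor n^v\rfloor$, $r'=\lfloor n^{v'}\rfloor$ and $m=\lceil r\log n\rceil$. Let $N'=|S[m,r']\cap S'[m,r']|$. Then $|N(r')-N(r)-N'|$ is at most the number of pairs with $S_i=S'_j$, $\min(i,j)<m$ and $\max(i,j)>r$. Its mean is at most
$$C\sum_{l>r}\min(l,m)l^{-2}=O(\log\log n).$$
The variable $N'$ depends only on $S_m-S'_m$ and the later steps. Conditioning on the first $r$ steps of both walks shifts the law of $S_m-S'_m$ by a vector of even parity and size $O_P(\sqrt r)=o_P(\sqrt m)$. By the local central limit theorem, this changes the law by $o_P(1)$ in total variation. So $N'$ is asymptotically independent of those steps.

Every subsequential finite-dimensional limit of $N(n^v)/\log n$ therefore has independent increments. By (F2) its marginals are those of $(4\gamma^2/\pi^2)J$, and Laplace transforms identify it with this process. Now (4) proves (i).

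**Step 4.** A site of $\mathcal X\setminus(\mathcal X_v^{\rm in}\cup\mathcal X_v^{\rm out})$ carries at least $\min\{a_z(\tau),b_z(\tau)\}$ loops that cover $\tau$ and have exactly one endpoint in $W_v$. The expected total number of such loops is $O(1)$. A site of $\mathcal X\setminus(\mathcal X_v^{\rm out}\cup\mathcal X_{v'}^{\rm in})$ carries a loop from $W_v$ to the complement of $W_{v'}$. The expected number of those is $O(n^{v-v'})$. This proves (ii). ∎

### C.3 The likelihood at each scale

For $z\in\mathcal X$ put $m_z=\mathbb E[\log\Lambda_z(\tau)\mid x]$. The next lemma handles changes larger than $\delta$.

**Lemma C.2.** *We have $m_z\ge K_z$, with equality if $|g(z)|=\delta$. Also $\mathbb E[\log\Lambda_z(t)\mid x]\le m_z$ for every $t$.*

*Proof.* By symmetry, take $g=g(z)\ge\delta$. The first claim holds because $\mathbb E\log\cosh(\mu+\sigma\xi)$ increases in $\mu\ge0$.

Note that $\Lambda_z(t)$ is the likelihood ratio of the centered responses at $z$, for a change at $t$ of size $\delta$ with a fair sign. It is an even function of those responses. So for $g=\delta$ the second claim is Gibbs' inequality. It remains to show that the gap increases with $g$.

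Let $\varphi(\mu,s)=\mathbb E\tanh(\delta(\mu+\sqrt s\,\xi))$ and $c=\langle e_z(t),e_z(\tau)\rangle$. By (1), $0\le c\le\min\{w_z(t),w_z(\tau)\}$. We have
$$\partial_g\,\mathbb E[\log\Lambda_z(t)\mid x]=\delta c\,\varphi(gc,w_z(t)).$$
Let $\zeta$ have the logistic distribution function $(1+\tanh\delta y)/2$. For $\mu\ge0$ we have $\varphi(\mu,s)=\mathbb P(|\zeta-\sqrt s\,\xi|\le\mu)$. This decreases in $s$, since $\zeta$ is symmetric and unimodal. Moreover, with $Z=gs+\sqrt s\,\xi$,
$$\frac d{ds}\varphi(gs,s)=\delta\,\mathbb E\big[\operatorname{sech}^2(\delta Z)\{g-\delta\tanh(\delta Z)\}\big]\ge0.$$
Therefore $c\,\varphi(gc,w_z(t))\le c\,\varphi(gc,c)\le w_z(\tau)\varphi(gw_z(\tau),w_z(\tau))$, as required. ∎

Write $L(W)=\sum_{t\in W\cap[1,n]}L_t$, and put
$$M(v)=\sum_{z\in\mathcal X\setminus\mathcal X_v^{\rm in}}m_z,\qquad M^\circ(v)=\sum_{z\in\mathcal X_v^{\rm out}}m_z.$$

**Lemma C.3.** *Under $H_A$,*
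$$\log L(W_{v'}\setminus W_v)\le M(v)+v'\log n+o_P(\log n),\qquad 0\le v<v'\le1,$$
$$\log L(W_v\cap T_n)\ge M^\circ(v)+v\log n-o_P(\log n),\qquad 0<v<1.$$

*Proof.* **Upper bound.** Factor $L_t=L_t'L_t''$, where $L_t'$ is the product over $\mathcal X$. The total $\ell_{\mathcal X}=\sum_{\mathcal X}\ell_z$ is at most twice the number of observed loops covering $\tau$, so it is $O_P(\log n)$.

Given the walk, there are at most $1+\ell_{\mathcal X}$ distinct functions $\log L'_t$. Each is $\delta\sqrt{\ell_{\mathcal X}}$-Lipschitz in $\epsilon$. By Gaussian concentration, all of them are simultaneously within $o_P(\log n)$ of their conditional means. A time $t\notin W_v$ splits no site of $\mathcal X_v^{\rm in}$, so its conditional mean is at most $M(v)$ by Lemma C.2. Finally, $\mathbb E[L_t''\mid x]=1$, so $\sum_{t\in W_{v'}\cap[1,n]}L_t''=O_P(n^{v'})$.

**Lower bound.** For $t\in W_v$, let $\nu(t)$ count the loops that cover $t$ and have an endpoint in $W_v$. Sites of $\mathcal X_v^{\rm out}$ are split identically by $t$ and $\tau$. Any other site split by $t$ has a visit in $W_v$, so it carries at least $w_z(t)$ of these loops. Since $\cosh\ge1$,
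$$\log L_t\ge\sum_{z\in\mathcal X_v^{\rm out}}\log\Lambda_z(\tau)-\frac{\delta^2}2\nu(t).$$
The sum does not depend on $t$ and equals $M^\circ(v)+o_P(\log n)$.

Fix $\eta>0$, and put $r=n^v$ and $k=\lfloor r/\log n\rfloor$. Loops longer than $k$ contribute at most $C\sum_{l>k}\min(l,r)l^{-2}=O(\log\log n)$ to $\mathbb E\nu(t)$. So their number exceeds $\eta\log n$ for only $o_P(r)$ times $t\in W_v$.

Next consider the events that $t$ is covered by at most $\eta\log n$ loops of length at most $k$. They form a stationary $2k$-dependent sequence, and their probability is bounded below by Lemma C.1(iii). Since $k=o(r)$, Chebyshev's inequality shows that a fixed positive fraction of them occur in $W_v\cap T_n$, with probability tending to one.

Hence at least $c(\eta)r$ times in $W_v\cap T_n$ satisfy $\nu(t)\le2\eta\log n$, for some $c(\eta)>0$. Sum over these times and let $\eta\downarrow0$. ∎

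Put $\Phi_n(v)=v-H(v)/\log n$. Take a grid $0=u_0<\dots<u_k=1$ of mesh at most $\eta$, and let $0<v<1$. Lemmas C.1(ii) and C.2 give $M^\circ(v)\ge H(1)-H(v)-O_P(1)$. For $v<v'$, they also give $M^\circ(v)-M(v')\ge H(v')-H(v)-O_P(1)$. Lemma C.3 thus yields
$$\log_n\frac{L(W_v\cap T_n)}n\ge\Phi_n(v)-\Phi_n(1)-o_P(1),\tag{5}$$
$$\log_n\frac{L(W_{u_{i+1}}\setminus W_{u_i})}{L(W_v\cap T_n)}\le\Phi_n(u_i)-\Phi_n(v)+\eta+o_P(1),\qquad v<u_i.\tag{6}$$
If $|g|\equiv\delta$, then $M(v)=H(1)-H(v)$, and so
$$\log_n\frac{L(W_{u_j})}n\le\max_{i<j}\Phi_n(u_i)-\Phi_n(1)+\eta+o_P(1).\tag{7}$$

### C.4 Proof of Theorem 5.2

We apply Lemma C.1(i) and the portmanteau theorem on a fixed grid, and then refine the grid. Since $\Phi$ is càdlàg, its maxima over grid points converge to the corresponding suprema. Write $p=p(\delta)$.

**Upper bounds.** By (5), the limit inferior of the power is at least $\mathbb P(\max_{0<i<k}\Phi(u_i)>\Phi(1))$. Under refinement this tends to $\mathbb P(V<1)=1-p$.

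For localization, include $u$ in the grid. By (6),
$$\liminf\mathbb P\big(\pi(W_u)>\tfrac12\big)\ge\mathbb P\Big(\max_{0<u_i<u}\Phi(u_i)>\max_{u_i\ge u}\Phi(u_i)+2\eta\Big).$$
The right side tends to $\mathbb P(V<u)$. When $\pi(W_u)>1/2$, the median lies in $W_u$.

**A prior for the lower bounds.** Let $\tau$ be uniform on $T_n$. Let $g(z)=\pm\delta$ with independent fair signs, and let the $f_0(z)$ be independent $N(0,\sigma^2)$. Use the same prior for $f_0$ under the null.

Given the walk, $\tau$ and $g$, the site averages are independent of the centered responses. As $\sigma\to\infty$ with $n$ fixed, their dependence on $\tau$, $g$ and the hypothesis vanishes in total variation. It therefore suffices to bound Bayes risks when only the walk and the centered responses are observed. In that experiment the likelihood ratio is $\bar L$, and the posterior of $\tau$ is $\pi$.

**Localization.** Fix $u<u'<1$ and include $u'$ in the grid. By (5) and (7),
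$$\liminf\mathbb P\big(\pi(W_{u'})\le1/\log n\big)\ge\mathbb P(V>u').$$
Let $\hat\tau$ be any estimator, and put $\hat W=[\hat\tau-n^u,\hat\tau+n^u]$. For large $n$, $\tau\in\hat W$ implies $\hat W\subset W_{u'}$. Conditioning on the data gives
$$\mathbb P\big(\tau\in\hat W,\ \pi(\hat W)\le1/\log n\big)\le1/\log n.$$
Hence $\liminf\mathbb P(\tau\notin\hat W)\ge\mathbb P(V>u')$. Letting $u'\downarrow u$ proves part (2).

**Detection.** We claim that, for any interval $T\subset T_n$ of length proportional to $n$,
$$L(T)/|T|\ge p-o_P(1)\quad\text{under }H_0.\tag{8}$$
Fix $\beta\in(0,1/2)$. Cut $T$ into $m\asymp n^\beta$ blocks of length $r=\lceil n^{1-\beta}\rceil$, and discard the remainder. Let $\tilde L_t$ be the version of $L_t$ computed from the block containing $t$ alone. Let $\bar L_j$ be its average over block $j$. Under $H_0$ the $\bar L_j$ are independent and identically distributed.

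Each $\bar L_j$ is itself a likelihood ratio. So $\mathbb E_0[\bar L_j\mathbb I(\bar L_j\le\sqrt m)]$ is the probability that $\bar L_j\le\sqrt m$ when the block has a change at a uniform time, with $g=\pm\delta$. Apply (7) to the whole block, with sample size $r$, mesh $\eta<\beta/6$, and an arbitrarily small trimming constant in place of $\rho$. On $\{V=1\}$ we have $\max_i\Phi(u_i)\le\Phi(1)$. So, with probability at least $p-o(1)$, $\bar L_j\le r^{3\eta}\le\sqrt m$.

The truncated variables therefore have null mean at least $p-o(1)$ and variance at most $\sqrt m$. Chebyshev's inequality gives $m^{-1}\sum_j\bar L_j\ge p-o_P(1)$.

Now $L_t=\tilde L_t$ unless a site split by $t$ is visited outside the block. This event depends only on the walk. If $t$ is farther than $r'=r/\log n$ from both ends of its block, summing (F3) over dyadic scales bounds its probability by $C\log(n/r')/\log r'\le C\beta$. Both $L_t$ and $\tilde L_t$ have mean one given the walk. Thus the average of $\mathbb E_0|L_t-\tilde L_t|$ is at most $C\beta+o(1)$, with $C$ free of $\beta$. Apply Markov's inequality and let $\beta\downarrow0$ to obtain (8).

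Taking $T=T_n$ gives $R_n(\delta)\ge\mathbb E_0\min(1,\bar L)\ge p-o(1)$, which proves part (1).

Finally, apply (8) to the first and last thirds of $T_n$. The two corresponding mixtures have total variation distance at most $1-p+o(1)$. Under one of them, any estimator errs by more than $|T_n|/7$ with probability at least $p/2-o(1)$. ∎

### C.5 Proof of Theorem 5.1 for $d=4$

Both risks are nonincreasing in $\delta$. If $\delta_n$ is bounded along a subsequence, Theorem 5.2 rules out (a) and (b). If $\delta_n\to\infty$, the same theorem, with $u\uparrow1$, bounds the limit superior of each risk by $p(\delta)$ for every fixed $\delta$. As $\delta\to\infty$ we have $\mathcal I\to\infty$, so $p(\delta)\to0$. ∎
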